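# On a short proof of the asymptotics of moment-density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives a short proof of the theorem of Mnatsakanov and Ruymgaart on the bias and mean squared error (MSE) of the moment-density estimator under length-biased sampling. The rescaled bias and second moment are written exactly as expectations of fixed functions of two gamma variables. Both variables tend to 1, and the asymptotic constants are the values of these functions at $(1,1)$. Asymptotic normality and the results for the excess life distribution follow from the same formulas.

## 1. Introduction and preliminaries

A density on the positive half-line can be estimated by inserting empirical moments into a moment inversion formula. Mnatsakanov and Ruymgaart [9] applied this method to biased sampling, where the target is a density $f$ but the iid observations $Y_1,\dots,Y_n$ have density

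$$
g(y)=\frac{w(y)f(y)}{W},\quad y>0,\qquad W=\int_0^\infty w(y)f(y)\,dy<\infty. \tag{1.1}
$$

Their main result, Theorem 3.1 of [9], concerns the length-biased case $w(y)=y$. It gives the leading terms of the bias and the MSE of an estimator with a gamma kernel.

The proof in [9] identifies each power of the kernel with a multiple of another gamma density. It estimates the resulting ratio of factorials by Stirling's formula and uses the fact that the new densities form a delta sequence. The bias requires a separate estimate of a Taylor remainder. Chen [1] follows a similar route for his gamma kernels. For related estimators from direct observations see Comte and Genon-Catalot [2], Mnatsakanov and Sarkisian [10] and Geenens [5]. Hoffmann and Jones [7] find variance constants of this kind by replacing the kernel with a normal density, but do not bound the error of the replacement.

The proof below rests on the observation that the gamma density $p$ with shape $\alpha$ and mean 1 satisfies

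$$
p(u)\,p(v)=p^2(\sqrt{uv})\;e^{-\alpha(\sqrt u-\sqrt v)^2}. \tag{1.2}
$$

Integrating out the Gaussian factor produces the order $\sqrt\alpha$ of the variance and the constant $1/(2\sqrt\pi)$ before any limit is taken. An integration by parts does the same for the bias. A single application of Chebyshev's inequality then underlies both limits. Stirling's formula, the auxiliary gamma densities and the remainder estimate all drop out, and no normal approximation takes their place.

The tools are classical. The integrated form (3.2) of (1.2) is a version of Legendre's duplication formula, on which see Liouville [8]. Its interpretation through geometric means of gamma variables is usually credited to Wilks [11]; see also Gordon [6]. The integration by parts is Stein's identity for the gamma law (see Diaconis and Zabell [3]), and the limit (3.1) follows the familiar argument in Feller [4], Chapter VII. The contribution of this note is to use them for the present problem, and each is proved below.

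The estimator is defined in Section 2, and the main theorem is proved in Section 3. Section 4 treats asymptotic normality and Section 5 the excess life model, so that all the theorems of [9] are recovered.

## 2. The moment-density estimator and assumptions

Let $U$ and $V$ be independent random variables with the gamma density

$$
p(u)=\frac{\alpha^\alpha}{\Gamma(\alpha)}\,u^{\alpha-1}e^{-\alpha u},\quad u>0,
$$

which has mean 1 and variance $1/\alpha$. The parameter $\alpha$ tends to infinity and need not be an integer. In the length-biased model the estimator of [9] is

$$
\widehat f^*_\alpha(x)=\frac1n\sum_{i=1}^n M_i,\qquad
M_i=\frac{W}{Y_i^2\,\Gamma(\alpha)}\Big(\frac{\alpha Y_i}{x}\Big)^{\alpha}e^{-\alpha Y_i/x}
=\frac{W}{xY_i}\,p\Big(\frac{Y_i}{x}\Big). \tag{2.1}
$$

As in the theorems of [9], the estimator uses the true $W$, and $x>0$ is a fixed point with $f(x)>0$. In Sections 3 and 4 the assumption is

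$$
f\in C^{(2)}([0,\infty)),\qquad \sup_{t\ge0}|f''(t)|<\infty. \tag{2.2}
$$

In particular, $f$ is bounded by a quadratic polynomial. Since $Y_i/x$ has density $x^2uf(xu)/W$, we have

$$
E M_i^k=\Big(\frac{W}{x^2}\Big)^{k-1}\int_0^\infty p^k(u)\,\frac{f(xu)}{u^{k-1}}\,du,\quad k=1,2,3. \tag{2.3}
$$

Finally, write

$$
b=\frac{x^2f''(x)}{2},\qquad \sigma^2=\frac{Wf(x)}{2\sqrt\pi\,x^2}.
$$

## 3. The bias and MSE of $\widehat f^*_\alpha$

Two properties of the pair $(U,V)$ are needed. First, let $\Phi$ be a continuous function on $(0,\infty)^2$, not depending on $\alpha$, with $|\Phi(u,v)|$ bounded by a polynomial in $u,v,1/u,1/v$. Then

$$
E\,\Phi(U,V)\to\Phi(1,1),\quad\text{as }\alpha\to\infty. \tag{3.1}
$$

Indeed, $\Phi(U,V)\to\Phi(1,1)$ in probability by Chebyshev's inequality and continuity. The recursion $EU^{k+1}=(1+k/\alpha)EU^k$, valid for $k>-\alpha$, shows that $EU^k\to1$ for every integer $k$, positive or negative. Hence $E\,\Phi^2(U,V)=O(1)$, and (3.1) follows by uniform integrability.

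Second, for every $\alpha>0$ and every measurable $\phi\ge0$,

$$
\int_0^\infty p^2(y)\,\phi(y)\,dy=\frac{\sqrt\alpha}{2\sqrt\pi}\;E\,\frac{\phi(\sqrt{UV})}{\sqrt U}. \tag{3.2}
$$

To see this, put $y=\sqrt{uv}$ and $z=\sqrt u-\sqrt v$. This maps $(0,\infty)^2$ bijectively onto $(0,\infty)\times\mathbb R$, because $\sqrt u$ and $-\sqrt v$ are the roots of $t^2-zt-y$. The Jacobian gives $dy\,dz=\frac14(u^{-1/2}+v^{-1/2})\,du\,dv$. From $uv=y^2$ and $u+v=2y+z^2$ we get $p(u)p(v)=p^2(y)e^{-\alpha z^2}$, which is (1.2). Therefore

$$
\int_{-\infty}^\infty e^{-\alpha z^2}dz\int_0^\infty p^2(y)\phi(y)\,dy
=\frac14\,E\Big[\Big(\frac1{\sqrt U}+\frac1{\sqrt V}\Big)\phi(\sqrt{UV})\Big].
$$

The Gaussian integral equals $\sqrt{\pi/\alpha}$, and the two terms on the right are equal by symmetry. This proves (3.2).

**Theorem 3.1** (Mnatsakanov and Ruymgaart [9])**.** *If (2.2) holds, then as $\alpha\to\infty$,*

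$$
E\widehat f^*_\alpha(x)-f(x)=\frac{b+o(1)}{\alpha},\qquad
\operatorname{Var}\widehat f^*_\alpha(x)=\frac{\sqrt\alpha}{n}\,\{\sigma^2+o(1)\}. \tag{3.3}
$$

*In particular, for $\alpha=\alpha(n)\sim n^{2/5}$,*

$$
MSE\{\widehat f^*_\alpha(x)\}=n^{-4/5}\Big[\frac{Wf(x)}{2\sqrt\pi\,x^2}+\frac{x^4\{f''(x)\}^2}{4}+o(1)\Big]. \tag{3.4}
$$

*Proof.* Write $f(xu)-f(x)=(u-1)D(u)$, where $D(u)=x\int_0^1f'(x+tx(u-1))\,dt$. By (2.2), the derivative $D'(u)=x^2\int_0^1t\,f''(x+tx(u-1))\,dt$ is bounded and continuous, and $D'(1)=b$. Since $\{up(u)\}'=-\alpha(u-1)p(u)$, formula (2.3), integration by parts and (3.1) give

$$
\alpha\{EM_i-f(x)\}=-\int_0^\infty D(u)\{up(u)\}'\,du=E\{UD'(U)\}\to b. \tag{3.5}
$$

The boundary terms vanish because $|D(u)|\le C(1+u)$ for a constant $C$.

Next, (2.3), (3.2) with $\phi(y)=f(xy)/y$, and (3.1) give

$$
\frac{EM_i^2}{\sqrt\alpha}=\frac{W}{2\sqrt\pi\,x^2}\;E\,\frac{f(x\sqrt{UV})}{U\sqrt V}\to\sigma^2. \tag{3.6}
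$$

Here (3.1) applies because $f$ is bounded by a quadratic. The estimator has mean $EM_i=O(1)$ and variance $\{EM_i^2-(EM_i)^2\}/n$, so (3.3) follows. Adding the squared bias to the variance gives (3.4). □

The remainder in (3.4) is $o(n^{-4/5})$. The statement in [9] prints $o(1)$ outside the bracket, but formula (3.12) there shows that the present form is intended.

**Corollary 3.1.** *Suppose in addition that $f''(x)\ne0$, and take the local choice*

$$
\alpha\sim\Big(\frac{nb^2}{\sigma^2}\Big)^{2/5}
=n^{2/5}\Big(\frac{\pi}{4W^2}\Big)^{1/5}\Big[\frac{x^3|f''(x)|}{\sqrt{f(x)}}\Big]^{4/5}. \tag{3.7}
$$

*Then*

$$
MSE\{\widehat f^*_\alpha(x)\}\sim n^{-4/5}\Big[\frac{W^2|f''(x)|f^2(x)}{\sqrt2\,\pi x^2}\Big]^{2/5}.
$$

*Proof.* By (3.3) and (3.7), the squared bias and the variance are each asymptotic to $n^{-4/5}(|b|\sigma^4)^{2/5}$. □

## 4. The asymptotic normality of $\widehat f^*_\alpha$

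Identity (3.2) also controls the third moment, which is enough for the limit distribution.

**Theorem 4.1.** *Assume (2.2), and let $\alpha\to\infty$ with $\alpha=o(n^2)$, for instance $\alpha\sim n^\delta$ with $0<\delta<2$. Then*

$$
\frac{\widehat f^*_\alpha(x)-E\widehat f^*_\alpha(x)}{\sqrt{\operatorname{Var}\widehat f^*_\alpha(x)}}\to_d \text{Normal}(0,1). \tag{4.1}
$$

*Proof.* Integrating the formula for $\{up(u)\}'$ gives

$$
up(u)=\alpha\int_u^\infty(s-1)p(s)\,ds\le\alpha\,E|U-1|\le\sqrt\alpha. \tag{4.2}
$$

Hence, by (2.3), (3.2) and (3.1),

$$
EM_i^3\le\frac{W^2\sqrt\alpha}{x^4}\int_0^\infty p^2(u)\,\frac{f(xu)}{u^3}\,du=O(\alpha).
$$

Since $E|M_i-EM_i|^3\le8EM_i^3$ and $\operatorname{Var}M_i\sim\sigma^2\sqrt\alpha$ with $\sigma^2>0$,

$$
\frac{E|M_i-EM_i|^3}{\sqrt n\,(\operatorname{Var}M_i)^{3/2}}=O\Big(\frac{\alpha^{1/4}}{\sqrt n}\Big)\to0.
$$

This is the hypothesis of Lyapunov's central limit theorem for an array with iid rows, and (4.1) is its conclusion. □

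**Theorem 4.2.** *If in addition $n^{1/2}\alpha^{-5/4}\to\lambda\in[0,\infty)$, then*

$$
\frac{n^{1/2}}{\alpha^{1/4}}\{\widehat f^*_\alpha(x)-f(x)\}\to_d\text{Normal}(\lambda b,\sigma^2). \tag{4.3}
$$

*In particular, the limit is centered when $\alpha\sim cn^\delta$ with $c>0$ and $\frac25<\delta<2$.*

*Proof.* By (3.3), the mean of the left side tends to $\lambda b$ and its variance to $\sigma^2$. Now apply (4.1) and Slutsky's theorem. □

**Remark 4.1.** For the choice (3.7) we have $\lambda=\sigma/|b|$, so the limiting mean is $\sigma\operatorname{sgn}f''(x)$. This is Corollary 4.1 of [9], where the sign factor is omitted.

## 5. The excess life distribution

Let $F$ be the cdf of $f$ and put $S=1-F$. In the excess life model the observations have density $g=S/W$, where $W=\int_0^\infty S(y)\,dy<\infty$. The estimator of $S(x)$ studied in [9] is

$$
\hat S_\alpha(x)=\frac1n\sum_{i=1}^nL_i,\qquad L_i=\frac Wx\,p\Big(\frac{Y_i}{x}\Big). \tag{5.1}
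$$

In place of (2.2), assume that $F\in C^{(2)}([0,\infty))$ with $F''$ bounded. Since $f$ is continuous and $f(x)>0$, we have $S(x)>0$. The next statement contains Theorems 5.1–5.3 of [9].

**Theorem 5.1.** *Under the same respective conditions on $\alpha$, relations (3.3), (4.1) and (4.3) hold with $\hat S_\alpha$ and $S$ in place of $\widehat f^*_\alpha$ and $f$, and with*

$$
b=-\frac{x^2f'(x)}2,\qquad \sigma^2=\frac{WS(x)}{2\sqrt\pi\,x}.
$$

*In particular, $MSE\{\hat S_\alpha(x)\}=n^{-4/5}\{\sigma^2+b^2+o(1)\}$ when $\alpha\sim n^{2/5}$.*

*Proof.* Here $EL_i^k=(W/x)^{k-1}\int_0^\infty p^k(u)S(xu)\,du$. The function $S$ satisfies (2.2) and $S''=-f'$, so the calculation (3.5) gives the bias. By (3.2) and (3.1),

$$
\frac{EL_i^2}{\sqrt\alpha}=\frac{W}{2\sqrt\pi\,x}\;E\,\frac{S(x\sqrt{UV})}{\sqrt U}\to\sigma^2,
$$

which gives the variance. Using (4.2) as well,

$$
EL_i^3\le\frac{W^2\sqrt\alpha}{x^2}\int_0^\infty p^2(u)\,\frac{S(xu)}{u}\,du=O(\alpha).
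$$

Lyapunov's ratio is thus again $O(\alpha^{1/4}/\sqrt n)$, which proves the analogue of (4.1). Slutsky's theorem then gives the analogue of (4.3). □
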